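# Can It Be the Same 99% Every Time? A Sharp Threshold for Frozen Independent Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mishchenko, Hanzely and Richtárik showed that $n$ workers whose losses share a minimizer can each report a random $\tau=1/n$ fraction of their gradient and still match the rate of gradient descent. Their workers draw a new mask in every iteration. We ask what happens if each worker draws its mask once, in a random basis, and keeps it. For smooth strongly convex losses with condition number $\kappa$ in high dimension $d$, the answer is a phase transition at the Kantorovich constant $\rho=(\kappa+1)^2/(4\kappa)$. If $n\tau>\rho$, a new decoder on the server recovers the accelerated rate of full gradients. If $1<n\tau<(1-3\sqrt\tau)\rho$, the reports still locate the solution, but the optimal number of rounds over all randomized methods is $e^{\Theta(d)}$. If only the average loss is strongly convex, the threshold is $n\tau=\kappa$. In particular, 99% of every gradient can be dropped in each iteration, yet on sufficiently ill-conditioned problems not even 1% can be dropped permanently.

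## 1 Introduction

We consider $n$ workers and a server that jointly solve

$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x).\tag{1}$$

Worker $i$ owns the convex $L$-smooth function $f_i$. The average $f$ is $\mu$-strongly convex, $\kappa=L/\mu$, and the solution $x^*$ minimizes every $f_i$.

This is the setting of independent block coordinate descent (IBCD), due to Mishchenko, Hanzely and Richtárik [1]. In each iteration, each worker evaluates its gradient on its own random $\tau$ fraction of the coordinates. Already $\tau=1/n$ gives the complexity $O(\kappa\log\frac1\varepsilon)$ of gradient descent. Independent compression has since been accelerated [2], and nearly matching lower bounds are known for linear-span methods [3]. All of these results draw new randomness in every iteration.

### 1.1 From fresh masks to frozen masks

IBCD uses two kinds of independence: across workers and across time. The message of [1] is that the first kind is valuable. We ask whether the second is needed. *Can each worker ignore the same directions throughout the run?* We call such a mask **frozen**.

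A worker with a frozen mask never needs the other derivatives or any optimizer state for them. For this reason Filippova et al. [4] train language models with a fixed slice of parameters on each node, and their evidence is empirical. One frozen subspace shared by all workers is analyzed in [5], but then the iterates cannot leave that subspace.

The best guarantee we can extract from earlier work comes from sample splitting. The masks used in one run of IBCD span a frozen mask with $n\tau=O(\kappa\log\frac1\varepsilon)$. This requirement grows with the accuracy, and it says nothing about smaller masks.

### 1.2 From counting equations to the Kantorovich constant

Let $P_i$ be the projection kept by worker $i$. The conditions $P_i\nabla f_i(x)=0$ are $n\tau d$ equations in $d$ unknowns, so one might hope that $n\tau>1$ is enough. For strongly convex quadratics they form a linear system, which $d+1$ rounds reveal completely. The server cannot multiply by the transpose of this system, and general linear systems then require $\Omega(d)$ products [6]. We show that beyond quadratics the price is exponential.

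To locate the threshold, put

$$G(x)^2=\frac1n\sum_{i}\|\nabla f_i(x)\|^2,\qquad a(x)=\langle\nabla f(x),x-x^*\rangle .$$

The rescaled average of the masked gradients has an error of size about $G/\sqrt{n\tau}$. A fresh error has mean zero, so a smaller stepsize controls it. A frozen error returns in every iteration and may keep pointing away from $x^*$. It cannot cancel the progress if $G\|x-x^*\|/\sqrt{n\tau}<a$. For $\mu$-strongly convex $f_i$, the largest possible value of $G^2\|x-x^*\|^2/a^2$ is $(\kappa+1)^2/(4\kappa)$. We prove that this heuristic gives the right threshold for all methods.

### 1.3 Contributions

- **IBCD survives freezing once $n\tau\ge C\kappa$** (Theorem 1). Here and below, $C$ is an absolute constant.
- **A frozen mask can be reused as if it were fresh** (Theorem 2). Our decoder answers $\Omega(d/n)$ adaptive queries with nearly the error of fresh masks. This gives the accelerated rate right down to the threshold (Theorem 3).
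- **Below the threshold, exponentially many rounds are needed** (Theorem 5). We make no span assumption and do not restrict the query points. Coordinating the masks lowers our bound on $n\tau$ by at most one.

| Strongly convex | Unsolvable | $e^{\Theta(d)}$ rounds | Accelerated rate |
|---|---|---|---|
| only $f$ | $n\tau\le(1-\tau)\kappa$ | – | $n\tau>\kappa$ |
| every $f_i$ | $n\tau<1$ | $1<n\tau<\varphi(\tau)\frac{(\kappa+1)^2}{4\kappa}$ | $n\tau>\frac{(\kappa+1)^2}{4\kappa}$ |

*Table 1: Independent frozen masks as $d\to\infty$. Here $\varphi(\tau)=\frac{(1-\sqrt\tau)^2}{1+\sqrt\tau}\ge1-3\sqrt\tau$.*

## 2 Practical Implications and Limitations

### 2.1 Main limitations

The thresholds are sharp as $\tau\to0$. For fixed $\tau$, the windows between the columns of Table 1 remain open. The decoder needs $d\gtrsim nT$ to run for $T$ rounds. The lower bounds concern workers that report masked gradients only; function values, for instance, would let the server rebuild full gradients by finite differences. This paper contains no experiments.

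### 2.2 Practical implications

**Replication.** The number $n\tau$ says how many times the workers cover the parameter space. Take $\tau=1\%$ and $\kappa=100$, with every $f_i$ strongly convex. Fresh masks match gradient descent with 100 workers. Frozen masks need exponentially many rounds with 1,877 workers and converge linearly with 2,551.

**Similar workers.** Under a strong growth condition, the threshold is the growth constant, whatever the value of $\kappa$ (Corollary 2). Thus $\tau=O(1/n)$ can be frozen when that constant is bounded.

**Blocks versus Bernoulli sampling.** In [1], reporting a $\tau$ fraction of each gradient and hearing from a $\tau$ fraction of the workers have the same guarantee. Freezing separates them exponentially, since one strongly convex $f_i$ with full gradients is enough to find $x^*$.

## 3 Frozen Independent Sampling

### 3.1 Technical assumptions

We start from $x^0=0$, scale so that $\|x^*\|\le1$, and take $\varepsilon\in(0,1)$. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm.

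**Assumption 1.** Each $f_i$ is convex and $L$-smooth, $f$ is $\mu$-strongly convex, and $\nabla f_i(x^*)=0$ for all $i$.

**Assumption 2.** Each $f_i$ is $\mu$-strongly convex.

Let $\mathcal C$ be the class of problems satisfying Assumption 1, which is the class on which [1] analyzes IBCD. Let $\mathcal S\subset\mathcal C$ be the class satisfying both assumptions. Define

$$\rho_{\mathcal C}=\kappa,\qquad\rho_{\mathcal S}=\frac{(\kappa+1)^2}{4\kappa}.$$

With frozen masks the common minimizer cannot be dispensed with. Adding to $f_1$ a linear function with gradient in $\ker P_1$ moves $x^*$ and changes no report.

### 3.2 Masks and frozen methods

A *mask* is an orthogonal projection of rank $k=\tau d$. A *design* is a possibly random tuple $(P_1,\dots,P_n)$ of masks, chosen independently of the problem. In the *independent design*, the ranges are independent uniformly random subspaces. This is the sampling of [1] after a private random rotation on each worker; random rotations are a standard device in compression [7]. Without them, a $(1-\tau)^n$ fraction of the coordinates would on average never be reported.

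**Definition 1.** A *frozen method* is any randomized procedure that knows $L$, $\mu$ and the design. In each round it sends a point $x_i$ to each worker $i$ and receives $P_i\nabla f_i(x_i)$. We write $T_d(\varepsilon)$ for the least number of rounds in which some frozen method achieves $\|\hat x-x^*\|\le\varepsilon$ with probability at least $2/3$ on every problem in the class.

### 3.3 Convergence of frozen IBCD

With frozen masks and stepsize $1/(\tau L)$, IBCD reads

$$x^{t+1}=x^t-\frac1{Ln\tau}\sum_{i=1}^nP_i\nabla f_i(x^t).\tag{2}$$

The iterates now depend on the masks, so the update is biased. We control its error at all points at once, in the spirit of compressed sensing with Lipschitz generative models [8].

**Theorem 1.** Let Assumption 1 hold, let the design be independent, and let $n\tau\ge C\kappa$. With probability at least $1-(2+\log_2\frac\kappa\varepsilon)e^{-d}$, the iterates (2) satisfy

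$$\|x^t-x^*\|^2\le\kappa\Big(1-\frac3{4\kappa}\Big)^t+\varepsilon^2\qquad\text{for all }t.$$

The size of the masks therefore no longer depends on $\varepsilon$. To reach the exact threshold we change how the server reads the reports.

## 4 Acceleration Down to the Threshold

### 4.1 Reusing a mask

For a fresh mask, the estimate $Pg/\tau$ has mean squared error $(\frac1\tau-1)\|g\|^2$. If an earlier estimate is fed back as $g$, the squared error becomes $(\frac1\tau-1)^2\|g\|^2$. Adaptive inputs are a known weakness of linear sketches [9].

Our decoder splits the mask in two. The larger part supplies directions, and orthogonalization removes its response to earlier queries. The smaller part supplies only coefficients.

> **Algorithm 1** (decoder for one worker)
>
> **Input:** mask $P$, margin $\delta\in(0,1)$.
>
> 1. Draw a standard Gaussian $S\in\mathbb R^{k\times d}$ conditionally on its row space being $\operatorname{range}P$. Let $B$ consist of its last $k_2=\lceil\delta k/4\rceil$ rows and $A$ of the other $k_1=k-k_2$ rows.
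> 2. Start with matrices $V$ and $W$ that have no columns.
> 3. On receiving $Pg$, compute $Ag=APg$ and $Bg=BPg$.
> 4. If $(I-VV^\top)Ag\ne0$, normalize it and append it to $V$. Do the same with $(I-WW^\top)Bg$ and $W$.
> 5. Output $\hat g=(k_1k_2)^{-1/2}A^\top VW^\top Bg$ and return to step 3.

The analysis uses Gaussian conditioning from the theory of approximate message passing [10, 11], where orthogonalization is also a known tool [12]. Our bound is nonasymptotic and needs no regularity of the rule that selects the inputs.

**Theorem 2.** Let the design be independent, let $n\tau\ge1$ and $\delta,\alpha\in(0,1)$, and suppose that

$$d\ge C\delta^{-3}n\big(T+\log(n/\alpha)\big).\tag{3}$$

Run one decoder per worker. Let the inputs $g_1^t,\dots,g_n^t$ of round $t$ be arbitrary functions of all earlier outputs and of independent randomness. With probability at least $1-\alpha$, in each of the first $T$ rounds,

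$$\Big\|\frac1n\sum_i(\hat g_i^t-g_i^t)\Big\|^2\le\frac{(1+\delta)^2}{n\tau}\cdot\frac1n\sum_i\|g_i^t\|^2 .$$

For comparison, fresh masks give the factor $(1-\tau)/(n\tau)$ in expectation.

### 4.2 The accelerated method

Let $\rho$ be $\rho_{\mathcal C}$ or $\rho_{\mathcal S}$, according to the class. For $n\tau>\rho$, set

$$\delta=\frac{\sqrt{n\tau}-\sqrt\rho}{\sqrt{n\tau}+\sqrt\rho}.\tag{4}$$

We feed the decoded gradients to an overdamped version of Nesterov's method [13].

> **Algorithm 2** (accelerated method with frozen masks)
>
> **Input:** $y^0=z^0=0$, $\ \beta=\frac1{2\sqrt\kappa}$, $\ \gamma=\frac{\delta\beta}{32\mu}$. For $t=0,1,\dots$:
>
> 1. Broadcast $x^t=(1-\beta)y^t+\beta z^t$.
> 2. Decode each report $P_i\nabla f_i(x^t)$ by Algorithm 1. Let $\hat g^t$ be the average of the outputs.
> 3. Set $z^{t+1}=z^t-\gamma\hat g^t$ and $y^{t+1}=x^t-\beta\gamma\hat g^t$.

**Theorem 3.** Let the design be independent, let $n\tau>\rho$, and let (3) hold. On each problem in the class, with probability at least $1-\alpha$,

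$$\|z^T-x^*\|^2\le2\kappa\Big(1-\frac{\delta^2}{256\sqrt\kappa}\Big)^T.$$

**Corollary 1.** If $n\tau>\rho$, then $T_d(\varepsilon)=O(\delta^{-2}\sqrt\kappa\log\frac{2\kappa}\varepsilon)$ for all large $d$.

At any fixed relative margin above the threshold, this is the complexity of Nesterov's method with full gradients. Theorem 2 also applies without convexity, under the strong growth condition used in [1, 14].

**Corollary 2.** Let $f$ be $L$-smooth, and suppose $G(x)^2\le\rho\|\nabla f(x)\|^2$ for all $x$, where $1\le\rho<n\tau$. Use the independent design, define $\delta$ by (4), and assume (3). With probability at least $1-\alpha$, the iteration $x^{t+1}=x^t-\hat g^t/L$ satisfies

$$f(x^{t+1})\le f(x^t)-\frac\delta{2L}\|\nabla f(x^t)\|^2\qquad\text{for all }t<T.$$

For strongly convex $f$ this gives the rate $(1-\delta/\kappa)^t$ as soon as $n\tau>\rho$. Sample splitting with the methods of [1] would need $n\tau$ of order $\min\{\kappa,\rho\sqrt\kappa\}\log\frac1\varepsilon$.

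## 5 Below the Threshold

In this section $n$, $\tau<1$ and $\kappa>1$ are fixed, and $d\to\infty$ with $\tau d$ an integer. The first obstruction is a dimension count.

**Theorem 4.** Let $s=\lceil n/\kappa\rceil$ for the class $\mathcal C$, and $s=n$ for the class $\mathcal S$. If $s\tau<1$, there is $\varepsilon>0$ such that $T_d(\varepsilon)=\infty$ for every design and all large $d$.

On $\mathcal C$ the hypothesis holds whenever $n\tau\le(1-\tau)\kappa$. If $n/\kappa$ is an integer, it is exactly $n\tau<\kappa$, which matches Theorem 3. The instance has strong growth constant $n/s$, so the threshold in Corollary 2 is sharp too.

On $\mathcal S$, counting stops at $n\tau=1$. Our main lower bound shows that the problem stays intractable almost up to $\rho_{\mathcal S}$.

**Theorem 5.** Let $\varphi(\tau)=(1-\sqrt\tau)^2/(1+\sqrt\tau)$. Suppose that either

- (a) the design is independent and $n\tau<\varphi(\tau)\rho_{\mathcal S}$, or
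- (b) the design is arbitrary and $n\tau<\varphi(\tau)(\rho_{\mathcal S}-1)$.

Then there are $c,\varepsilon>0$, depending only on $n,\tau,\kappa$, such that $T_d(\varepsilon)\ge e^{cd}$ on $\mathcal S$ for all large $d$.

In the hard instance, each $\nabla f_i$ is affine outside a hidden bounded region. All reports from outside that region amount to one noisy linear observation of $x^*$. Below the threshold, the $n$ observations together are too inaccurate to find any of the regions. We fill in the regions by smooth convex interpolation [15, 16], which was used for first-order lower bounds in [17].

The obstacle is the number of rounds, since exhaustive search succeeds.

**Theorem 6.** If the design is independent and $n\tau>1$, then $T_d(\varepsilon)\le e^{O(d)}$ on $\mathcal S$ for every fixed $\varepsilon$.

Part (b) of Theorem 5 covers coordinate blocks and correlated masks. It has two further consequences on $\mathcal S$, for small enough $\varepsilon$.

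**Corollary 3.** If $\kappa\ge4\cdot10^5\,n$, every design with $\tau=0.99$ needs $e^{\Omega(d)}$ rounds.

**Corollary 4.** Let $\tau=1/n$, and let each worker switch freely among $K$ masks chosen in advance. If $K\le\min\{n/4,(\kappa-2)/24\}$, then $e^{\Omega(d)}$ rounds are needed.

## References

[1] K. Mishchenko, F. Hanzely, P. Richtárik. 99% of distributed optimization is a waste of time: the issue and how to fix it. arXiv:1901.09437, 2019.

[2] Z. Li, D. Kovalev, X. Qian, P. Richtárik. Acceleration for compressed gradient descent in distributed and federated optimization. ICML, 2020.

[3] Y. He, X. Huang, K. Yuan. Unbiased compression saves communication in distributed optimization: when and how much? NeurIPS, 2023.

[4] A. Filippova, A. Katharopoulos, D. Grangier, R. Collobert. Partial parameter updates for efficient distributed training. arXiv:2509.22418, 2025.

[5] L. Melas-Kyriazi, F. Wang. Intrinsic gradient compression for federated learning. arXiv:2112.02656, 2021.

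[6] M. Dereziński, E. N. Epperly, R. A. Meyer. The matrix-vector complexity of Ax = b. arXiv:2602.04842, 2026.

[7] A. T. Suresh, F. X. Yu, S. Kumar, H. B. McMahan. Distributed mean estimation with limited communication. ICML, 2017.

[8] A. Bora, A. Jalal, E. Price, A. G. Dimakis. Compressed sensing using generative models. ICML, 2017.

[9] M. Hardt, D. P. Woodruff. How robust are linear sketches to adaptive inputs? STOC, 2013.

[10] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. Comm. Math. Phys., 2014.

[11] M. Bayati, A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. IEEE Trans. Inf. Theory, 2011.

[12] A. Montanari, Y. Wu. Statistically optimal first order algorithms: a proof via orthogonalization. arXiv preprint, 2022.

[13] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

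[14] S. Vaswani, F. Bach, M. Schmidt. Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron. AISTATS, 2019.

[15] A. Taylor, J. Hendrickx, F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Math. Program., 2017.

[16] D. Azagra, E. Le Gruyer, C. Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. J. Funct. Anal., 2018.

[17] Y. Drori, A. Taylor. On the oracle complexity of smooth strongly convex minimization. J. Complexity, 2022.

[18] K. R. Davidson, S. J. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[19] Z. Bai, J. W. Silverstein. *Spectral Analysis of Large Dimensional Random Matrices*. Springer, 2010.

## A Future Work

- **Fixed $\tau$.** What is the exact threshold on $\mathcal S$ when $\tau$ is not small?
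- **No decoder.** What is the best constant in Theorem 1?
- **Adaptive masks.** Does the threshold move if the server selects each worker's $\tau d$ directions during the run?

## B Proofs for Section 3

### B.1 Key techniques

The row space of a standard Gaussian $S\in\mathbb R^{k\times d}$ is uniformly distributed. Hence any uniform mask $P$ can be coupled with such an $S$ whose row space is $\operatorname{range}P$. Rotation invariance and a comparison of traces give

$$\mathbb E[S^\top S/k\mid P]=P/\tau.\tag{5}$$

By smoothness, every vector $\hat g$ satisfies

$$f(x-\hat g/L)\le f(x)-\tfrac1{2L}\|\nabla f(x)\|^2+\tfrac1{2L}\|\hat g-\nabla f(x)\|^2.\tag{6}$$

**Lemma 1.** Let Assumption 1 hold, let the design be independent, and let $\Lambda=n\tau/\kappa\ge16$. Put $\xi(x)=\frac1n\sum_i(P_i/\tau-I)\nabla f_i(x)$. For each fixed $R>0$, with probability at least $1-e^{-d}$,

$$\|\xi(x)\|\le144R/\sqrt\Lambda\qquad\text{whenever }\|\nabla f(x)\|\le R.$$

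*Proof.* Let $\zeta$ be a standard Gaussian vector, and fix $h$ and $v$ with $\|v\|\le1$. The centered quadratic form $Y=\langle\zeta,v\rangle\langle\zeta,h\rangle-\langle v,h\rangle$ has eigenvalues whose squares sum to at most $\|h\|^2$. So $\mathbb Ee^{tY}\le e^{2t^2\|h\|^2}$ for $|t|\|h\|\le1/4$.

Suppose $\frac1n\sum_i\|h_i\|^2\le\kappa$ and $\max_i\|h_i\|\le\kappa$, and let $X=\frac1n\sum_i\langle v,(P_i/\tau-I)h_i\rangle$. By (5) and Jensen's inequality, $\mathbb Ee^{tX}\le e^{2t^2/(\Lambda d)}$ for $|t|\le\Lambda d/4$. Taking $t=\pm\sqrt\Lambda\,d$ gives

$$\Pr\big(|X|\ge(2+z)/\sqrt\Lambda\big)\le2e^{-zd}.\tag{7}$$

Let $x(u)$ solve $\nabla f(x)=Ru$, and put $h_i(u)=\nabla f_i(x(u))/R$, so that $h_i(0)=0$. Strong convexity gives $\|x(u)-x(u')\|\le R\|u-u'\|/\mu$. Hence $\|h_i(u)-h_i(u')\|\le\kappa\|u-u'\|$. By cocoercivity,

$$\frac1n\sum_i\|h_i(u)-h_i(u')\|^2\le\frac LR\langle u-u',x(u)-x(u')\rangle\le\kappa\|u-u'\|^2.$$

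Define $X(u,v)=\langle v,\xi(x(u))\rangle/R$ on the product of two unit balls, with the maximum of the two norms as the metric. For points at distance at most $\Delta$, write

$$X(u,v)-X(u',v')=[X(u,v)-X(u',v)]+X(u',v-v').$$

Each of the two terms is $\Delta$ times a variable covered by (7). So the increment exceeds $2\Delta(2+z)/\sqrt\Lambda$ in absolute value with probability at most $4e^{-zd}$.

Take $2^{-j}$-nets $D_j$ with $|D_j|\le(3\cdot2^j)^{2d}$ and $D_0=\{0\}$. For $j\ge1$ there are at most $e^{8jd}$ pairs in $D_j\times D_{j-1}$. Apply the increment bound with $z=11j$ to the pairs at distance at most $3\cdot2^{-j}$. The total failure probability is at most $\sum_j4e^{-3jd}\le e^{-d}$. Otherwise, telescoping along the nets gives

$$\sup|X|\le\sum_{j\ge1}6\cdot2^{-j}(2+11j)/\sqrt\Lambda=144/\sqrt\Lambda.\qquad\square$$

### B.2 Proof of Theorem 1

Take $C=576^2$ and apply Lemma 1 with $R=2^{-j}L$ for $0\le j\le\lceil\log_2(\kappa/\varepsilon)\rceil$. If $\|\nabla f(x)\|\le L$, the smallest of these radii that is at least $\|\nabla f(x)\|$ gives

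$$\|\xi(x)\|^2\le\tfrac14\|\nabla f(x)\|^2+\tfrac1{16}\mu^2\varepsilon^2.$$

Let $\Delta_t=f(x^t)-f(x^*)$, so $\Delta_0\le L/2$. If $\Delta_t\le L/2$, then $\|\nabla f(x^t)\|\le L$. In that case (6) and $\|\nabla f(x^t)\|^2\ge2\mu\Delta_t$ yield

$$\Delta_{t+1}\le\Big(1-\frac3{4\kappa}\Big)\Delta_t+\frac{\mu^2\varepsilon^2}{32L}\le\frac L2.$$

By induction, $\Delta_t\le(1-\frac3{4\kappa})^tL/2+\mu\varepsilon^2/24$. Finally, $\|x^t-x^*\|^2\le2\Delta_t/\mu$. $\square$

## C Proofs for Section 4

### C.1 Proof of Theorem 2

Since $k\ge d/n$, condition (3) gives $T\le k_2\le\delta k/3\le k_1$. We drop the worker index where possible.

**Step 1: what the decoder reveals.** Apply Gram–Schmidt to a worker's inputs, skipping dependent ones. Call the resulting vectors $q_1,q_2,\dots$, and let $Q_s=[q_1,\dots,q_s]$. Let the *history* consist of the external randomness and, for every worker, the current matrices $Q$, $AQ$, $A^\top V$ and $BQ$. It determines all outputs so far, and hence the next inputs.

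We maintain the following invariant. Given the history, the blocks

$$(I-VV^\top)A(I-QQ^\top)\qquad\text{and}\qquad B(I-QQ^\top)$$

of all workers are independent standard Gaussian matrices on their respective subspaces.

An input in the span of $Q$ changes nothing. Otherwise it contributes a vector $q_s$, which the history determines, and three things are revealed.

1. The vector $(I-VV^\top)Aq_s$ is a column of the first block. Its direction is the new column $v_s$ of $V$. Its norm $\chi_s$ is a chi variable with $k_1-s+1$ degrees of freedom. The rest of $Aq_s$ is already known from $A^\top V$.
2. The vector $(I-Q_sQ_s^\top)A^\top v_s$ is a row of what remains of that block. So it is standard Gaussian on the orthogonal complement of $Q_s$.
3. The vector $Bq_s$ is standard Gaussian. Its coordinates in the updated $W$ are $s-1$ standard normals and an independent chi variable with $k_2-s+1$ degrees of freedom.

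Removing a row or a column of a Gaussian matrix leaves an independent Gaussian matrix, so the invariant persists. Almost surely $Q$, $V$ and $W$ have equally many columns.

For $j<s$ we have $Aq_j\in\operatorname{span}(v_1,\dots,v_j)$, so $q_j^\top A^\top v_s=0$. Also $q_s^\top A^\top v_s=\chi_s$. Draw an auxiliary $\nu_s\sim N(0,I_s)$ and put $z_s=(I-Q_sQ_s^\top)A^\top v_s+Q_s\nu_s$. Then $z_s\sim N(0,I_d)$ given the past, and

$$A^\top v_s=\chi_sq_s-Q_s\nu_s+z_s.$$

After round $T$, feed dummy inputs until every worker has $T$ directions. In matrix form,

$$A^\top V=\sqrt{k_1}\,QM+Z,\qquad W^\top BQ=\sqrt{k_2}\,M'.$$

Here $M$ and $M'$ are upper triangular $T\times T$ matrices. Each of $\sqrt{k_1}M$ and $\sqrt{k_2}M'$ is a diagonal matrix of chi variables plus a triangular standard Gaussian matrix.

Each $z_{i,s}$ is revealed exactly once, and its conditional law given the past is always $N(0,I_d)$. Hence $\mathbf Z=[Z_1,\dots,Z_n]$ is a standard Gaussian $d\times nT$ matrix. The same reasoning justifies the stated laws of the triangular matrices.

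**Step 2: norms.** A standard Gaussian $m\times m'$ matrix has expected norm at most $\sqrt m+\sqrt{m'}$. A 1-Lipschitz function of Gaussians exceeds its mean by $\lambda$ with probability at most $e^{-\lambda^2/2}$ [18].

By Jensen's inequality, the triangular parts have expected norm at most $2\sqrt T$. The means of the chi variables are within $\sqrt T$ of $\sqrt{k_1}$ and $\sqrt{k_2}$, respectively. Put $\lambda=\sqrt{2\log(7nT/\alpha)}$ and take a union bound over at most $7nT$ events. With probability at least $1-\alpha$, for all $i$,

$$\|M_i-I\|,\ \|M_i'-I\|\le\eta:=\frac{3\sqrt T+2\lambda}{\sqrt{k_2}},\qquad\|\mathbf Z\|\le\sqrt d+\sqrt{nT}+\lambda.$$

For large $C$, condition (3) gives $\|\mathbf Z\|\le(1+\delta/10)\sqrt d$ and

$$\eta\le\eta\sqrt{n\tau}\le2(3\sqrt T+2\lambda)\sqrt{n/(\delta d)}\le\delta/10.$$

**Step 3: the error.** Fix a round and write $g_i=Q_ic_i$. The vector $c_i$ is supported on the directions present in that round. Since $M_i'$ is upper triangular, later columns contribute nothing, and

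$$\hat g_i=Q_iM_iM_i'c_i+k_1^{-1/2}Z_iM_i'c_i.$$

Let $G^2=\frac1n\sum_i\|g_i\|^2$. Using $\|M_iM_i'-I\|\le3\eta$ and $\sqrt{k/k_1}\le1+\delta/4$, we obtain

$$\Big\|\frac1n\sum_i(\hat g_i-g_i)\Big\|\le3\eta G+\frac{(1+\eta)\|\mathbf Z\|}{\sqrt{nk_1}}G\le\Big[\frac{3\delta}{10}+\Big(1+\frac\delta{10}\Big)^2\Big(1+\frac\delta4\Big)\Big]\frac G{\sqrt{n\tau}}.$$

The bracket is at most $1+\delta$. $\square$

### C.2 A useful lemma

**Lemma 2.** On either class, $G(x)^2\le La(x)$ and $G(x)\|x-x^*\|\le\sqrt\rho\,a(x)$.

*Proof.* The first claim is cocoercivity, averaged over $i$. Together with $a\ge\mu\|x-x^*\|^2$, it gives the second claim on $\mathcal C$. On $\mathcal S$, averaging the inequality of [13, Theorem 2.1.12] over $i$ gives

$$G^2+L\mu\|x-x^*\|^2\le(L+\mu)a.$$

The left side is at least $2\sqrt{L\mu}\,G\|x-x^*\|$. $\square$

### C.3 Proof of Theorem 3

Translate so that $x^*=0$ and $f(x^*)=0$, and drop the index $t$. Write $g=\nabla f(x)$ and $\xi=\hat g-g$. By (4), on the event of Theorem 2,

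$$\|\xi\|\le(1-\delta)G/\sqrt\rho.\tag{8}$$

Lemma 2 and $\rho\ge\kappa/4$ then give

$$\langle\hat g,x\rangle\ge\delta a,\qquad\|\xi\|^2\le4\mu a.\tag{9}$$

Put $v=z-y$. Then $y=x-\beta v$, $z=x+(1-\beta)v$ and $v^+=(1-\beta)(v-\gamma\hat g)$. Consider the Lyapunov function

$$\Phi=\frac{\|z\|^2}{2\gamma}+\frac{(1+\beta)\|v\|^2}{2\gamma(1-\beta)^2}+\frac2\beta f(y).$$

Its three terms evolve as follows:

$$\begin{aligned}
\frac{\|z^+\|^2}{2\gamma}&=\frac{\|z\|^2}{2\gamma}-\langle\hat g,x\rangle-(1-\beta)\langle\hat g,v\rangle+\frac\gamma2\|\hat g\|^2,\\
\frac{(1+\beta)\|v^+\|^2}{2\gamma(1-\beta)^2}&=(1+\beta)\Big(\frac{\|v\|^2}{2\gamma}-\langle\hat g,v\rangle+\frac\gamma2\|\hat g\|^2\Big),\\
\frac2\beta f(y^+)&\le\frac2\beta f(x)-\frac{3\gamma}2\|\hat g\|^2+4\gamma\|\xi\|^2 .
\end{aligned}$$

The last line uses smoothness, $\beta\gamma\le\frac1{4L}$ and $\langle\xi,\hat g\rangle\le\frac18\|\hat g\|^2+2\|\xi\|^2$.

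Add the three lines. The coefficient of $\|\hat g\|^2$ is nonpositive. Convexity gives $f(x)-\beta\langle g,v\rangle\le f(y)$. With $(1-\beta)^{-2}\ge1+2\beta$ and (9), we get

$$\Phi^+\le\Phi-\delta a-\frac\beta\gamma\|v\|^2+2\|\xi\|\|v\|+4\gamma\|\xi\|^2.$$

Since $\beta\le\frac12$, the last two terms total at most $\frac\beta{2\gamma}\|v\|^2+\frac{4\gamma}\beta\|\xi\|^2$. By (9), $\frac{4\gamma}\beta\|\xi\|^2\le\frac\delta2a$. Therefore

$$\Phi^+\le\Phi-\frac\delta2a-\frac{16\mu}\delta\|v\|^2.\tag{10}$$

It remains to bound $\Phi$ from above. We have $\|z\|^2\le2a/\mu+2\|v\|^2$ and $\frac{1+\beta}{2(1-\beta)^2}\le3$. Also

$$f(y)\le f(x)+\frac{\|g\|^2}{2L}+L\beta^2\|v\|^2\le\frac32a+L\beta^2\|v\|^2.$$

As $3\gamma\mu\le\beta$ and $2L\beta\gamma\le1$, these bounds give $\gamma\mu\Phi\le2a+5\mu\|v\|^2$. So (10) implies

$$\Phi^+\le\Big(1-\frac{\delta\gamma\mu}4\Big)\Phi=\Big(1-\frac{\delta^2}{256\sqrt\kappa}\Big)\Phi.$$

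Finally, $\|z^T\|^2\le2\gamma\Phi^T$ and $2\gamma\Phi^0\le1+2\gamma L/\beta\le2\kappa$. $\square$

Corollary 1 is immediate. For Corollary 2, inequality (8) and strong growth give $\|\xi\|\le(1-\delta)\|\nabla f(x)\|$. Substitute this into (6).

## D Proofs for Section 5

### D.1 Useful lemmata

**Lemma 3.** Let $X$ be a Gaussian vector in $\mathbb R^d$ with any mean and with covariance $\Sigma\preceq(c_0/d)I$. Then for $\eta>0$,

$$\Pr(\|X\|^2\le\operatorname{tr}\Sigma-\eta)\le e^{-\eta^2d/(4c_0^2)}.$$

*Proof.* For $t>0$ we have $\mathbb Ee^{-t\|X\|^2}\le\det(I+2t\Sigma)^{-1/2}\le e^{-t\operatorname{tr}\Sigma+t^2c_0^2/d}$. Apply Markov's inequality with $t=\eta d/(2c_0^2)$. $\square$

Let $\mathbb R^d=E_1\oplus E_2$ be an orthogonal decomposition with projections $\Pi_1,\Pi_2$. Put

$$\ell=\frac{L-\mu}2,\qquad b=\frac{L-\mu}{L+\mu},\qquad H=\mu I+\ell(I-b\Pi_1).$$

Then $\rho_{\mathcal S}=1/(1-b^2)$, and $H$ acts on $E_1$ as the scalar $\ell(1-b^2)/b$.

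**Lemma 4.** For every $u\in E_2$ there is a $\mu$-strongly convex, $L$-smooth function $F_u$ with $\nabla F_u(0)=0$ such that $\nabla F_u(e)=He+\ell u$ whenever

$$(1-b^2)\|\Pi_1e\|^2+\min_\pm\|\Pi_2e\pm u\|^2\ge2\|u\|^2.\tag{11}$$

*Proof.* Let $h(e)=\frac12\langle e,(I-b\Pi_1)e\rangle+\langle u,e\rangle$. Consider the family of triples $(e_j,h_j,p_j)$ consisting of $(0,0,0)$ and of $(e,h(e),\nabla h(e))$ for all $e$ satisfying (11). We claim that any two triples satisfy

$$h_j\ge h_l+\langle p_l,e_j-e_l\rangle+\tfrac14\|p_j-p_l\|^2.\tag{12}$$

If neither triple is $(0,0,0)$, this holds because $h$ is convex and 2-smooth. Otherwise, put $p=\nabla h(e)$ and expand:

$$\begin{aligned}
4h(e)-\|p\|^2&=(1-b^2)\|\Pi_1e\|^2+\|\Pi_2e+u\|^2-2\|u\|^2,\\
4\big(\langle p,e\rangle-h(e)\big)-\|p\|^2&=(1-b^2)\|\Pi_1e\|^2+\|\Pi_2e-u\|^2-2\|u\|^2.
\end{aligned}$$

Both are nonnegative by (11), which proves (12) in the two remaining cases.

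Following the interpolation argument of [15, 16], define

$$\Psi(p)=\sup_j\big\{\langle e_j,p\rangle-h_j+\tfrac14\|p-p_j\|^2\big\}.$$

This function is closed and $\frac12$-strongly convex. By (12), the supremum at $p=p_l$ is attained at $j=l$. Thus $\Psi$ is proper and $e_l\in\partial\Psi(p_l)$. Its conjugate $\Psi^*$ is therefore convex and 2-smooth, with $\nabla\Psi^*(e_l)=p_l$. Take $F_u=\frac\mu2\|\cdot\|^2+\ell\Psi^*$. $\square$

### D.2 Proof of Theorem 4

Let $f_i(x)=\frac{\mu n}{2s}\|x-x^*\|^2$ for $i\le s$, and $f_i=0$ for $i>s$. These functions satisfy the assumptions of the class. Draw $x^*\sim N(0,I/(2d))$, so that $\|x^*\|\le1$ with probability tending to one.

All reports depend on $x^*$ only through $P_1x^*,\dots,P_sx^*$. Given these, the design and the method's coins, $x^*$ is Gaussian. Its covariance is at most $I/(2d)$ and has trace at least $(1-s\tau)/2$. By Lemma 3, $\|\hat x-x^*\|^2>(1-s\tau)/4$ with probability tending to one, however many rounds are used. $\square$

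### D.3 Proof of Theorem 5

Write $r=n\tau$, $\theta=\sqrt\tau$ and $\rho=\rho_{\mathcal S}$. By Theorem 4 we may assume $r\ge1$.

**Step 1: the instance.** Draw a uniformly random orthonormal basis, independently of the design. Let $E_2$ be spanned by its last $d_2=\lceil\theta d\rceil$ vectors and $E_1$ by the other $d_1=d-d_2$. Given the basis, draw independently

$$w\sim N(0,R^2\Pi_1/d_1),\qquad u_1,\dots,u_n\sim N(0,\Pi_2/d_2),$$

where the constant $R$ is chosen in Step 2. Set

$$x^*=\frac b{1-b^2}\,w,\qquad f_i(x)=F_{u_i}(x-x^*).$$

These functions satisfy Assumptions 1 and 2, and $Hx^*=\ell w$. Call a query $x$ to worker $i$ *safe* if

$$(\rho-1)\Big\|\frac{1-b^2}b\Pi_1x-w\Big\|^2+\min_\pm\|\Pi_2x\pm u_i\|^2\ge2\|u_i\|^2.\tag{13}$$

This is (11) for $e=x-x^*$. By Lemma 4, a safe query receives the answer

$$P_iHx+\ell y_i,\qquad y_i:=P_i(u_i-w).\tag{14}$$

Let $\mathcal G$ be the $\sigma$-algebra generated by the design, the basis, the method's coins and $y_1,\dots,y_n$. Given $\mathcal G$, the vectors $w$ and $u_i$ are Gaussian, with covariances no larger than their prior ones.

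The component of $u_i$ in $E_2\cap\ker P_i$ does not enter any $y_j$. This subspace has dimension at least $d_2-k$, so

$$\operatorname{tr}\operatorname{Cov}(u_i\mid\mathcal G)\ge1-k/d_2\ge1-\theta.\tag{15}$$

**Step 2: the uncertainty in $w$.** Let $\Sigma=\operatorname{Cov}(w\mid\mathcal G)$. We show that for suitable constants $R$ and $\eta>0$, with probability tending to one,

$$(\rho-1)\operatorname{tr}\Sigma\ge1+\theta+(\rho+2)\eta.\tag{16}$$

In the random basis, the range of each $P_i$ is uniformly distributed. We may therefore represent it as the row space of a standard Gaussian matrix $[X_i,Y_i]$, whose blocks have $d_1$ and $d_2$ columns. In case (a), these $n$ matrices are independent.

Observing $y_i$ is equivalent to observing $Y_iu_i-X_iw$. The Gaussian posterior formula gives, on $E_1$,

$$\Sigma^{-1}=\frac{d_1}{R^2}I+\sum_iX_i^\top M_iX_i,\qquad M_i=d_2(Y_iY_i^\top)^{-1}.$$

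We use the Marchenko–Pastur and Bai–Yin theorems [19] in the following form. Let $X$ be a standard Gaussian $N\times m$ matrix with $N/m\to\omega>1$. Then the empirical spectral law of $X^\top X/m$ converges to a law $\pi_\omega$ with $\int t^{-1}\,d\pi_\omega(t)=1/(\omega-1)$. Its least eigenvalue converges to $(\sqrt\omega-1)^2>0$.

Applied to $Y_i^\top$, with $\omega=1/\theta$, this gives $\operatorname{tr}M_i/k\to1/(1-\theta)$ in probability.

*Case (b).* Given $Y_i$, the variable $\operatorname{tr}(X_i^\top M_iX_i)$ has mean $d_1\operatorname{tr}M_i$ and variance at most $2d_1(\operatorname{tr}M_i)^2$. By the Cauchy–Schwarz and Chebyshev inequalities,

$$\operatorname{tr}\Sigma\ge\frac{d_1^2}{\operatorname{tr}\Sigma^{-1}}\longrightarrow\Big(R^{-2}+\frac r{(1-\theta)^2}\Big)^{-1}\quad\text{in probability}.$$

Hypothesis (b) says that $(\rho-1)(1-\theta)^2/r>1+\theta$. So (16) holds for large $R$ and small $\eta$.

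*Case (a).* Condition on the $Y_i$, and let $m_1,\dots,m_{nk}$ be the eigenvalues of $M_1,\dots,M_n$. Then $\Sigma^{-1}$ is distributed as

$$\frac{d_1}{R^2}I+\sum_jm_j\zeta_j\zeta_j^\top,$$

with independent $\zeta_j\sim N(0,I_{d_1})$. By eigenvalue interlacing, replacing one $\zeta_j$ changes $\operatorname{tr}\Sigma$ by at most $R^2/d_1$. By the Efron–Stein inequality, its conditional variance is at most $nkR^4/d_1^2\to0$.

Its conditional mean is a symmetric convex function of $(m_j)$. Replacing every $m_j$ by their average can therefore only lower it. That average tends to $1/(1-\theta)$. Hence, with $\omega=r/(1-\theta)>1$,

$$\operatorname{tr}\Sigma\ge\int\frac{d\pi_\omega(t)}{R^{-2}+t/(1-\theta)}-o(1)\quad\text{in probability}.$$

As $R\to\infty$, the integral increases to $(1-\theta)^2/(r-1+\theta)$. Since $\varphi(\tau)\le1-\theta$, hypothesis (a) gives $r-1+\theta<\varphi(\tau)(\rho-1)$. Equivalently,

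$$(\rho-1)\frac{(1-\theta)^2}{r-1+\theta}>1+\theta.$$

So (16) again holds for large $R$ and small $\eta$.

**Step 3: every query is safe.** Run the method for $T$ rounds against the affine oracle (14). All its queries and its output are then $\mathcal G$-measurable, and so is the event (16).

On that event, fix a query $x$ to worker $i$ and apply Lemma 3 conditionally on $\mathcal G$, using (15). For some constant $c'>0$, except with probability $3e^{-c'd}$,

$$\Big\|\frac{1-b^2}b\Pi_1x-w\Big\|^2\ge\operatorname{tr}\Sigma-\eta,\qquad\min_\pm\|\Pi_2x\pm u_i\|^2\ge1-\theta-\eta.\tag{17}$$

By (16), the left side of (13) is then at least $2+2\eta$. Also $\max_i\|u_i\|^2\le1+\eta$ with probability tending to one.

If $T\le e^{c'd/2}$, a union bound shows that all $nT$ queries are safe with probability tending to one. In that case the run against the true functions is the same run, by induction on the rounds.

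The first inequality of (17) also applies to the output. It gives

$$(1-b^2)\|\hat x-x^*\|^2\ge(\rho-1)(\operatorname{tr}\Sigma-\eta)>1.$$

Meanwhile $\|x^*\|\le D:=2Rb/(1-b^2)$ with probability tending to one. Replace each $f_i(x)$ by $f_i(Dx)/D^2$, which preserves $L$ and $\mu$. With probability tending to one, the resulting problem has $\|x^*\|\le1$ and the method's error exceeds $\varepsilon:=1/D$. By averaging, for large $d$ the method succeeds with probability below $2/3$ on some fixed problem in $\mathcal S$. $\square$

### D.4 Proof of Theorem 6

Couple the masks with independent Gaussian matrices $S_i$. One round at $x$ reveals $Y(x)=\sum_i\|S_i\nabla f_i(x)\|^2$. Query an $\eta$-net of the unit ball of size at most $(3/\eta)^d$, and return a point that minimizes $Y$.

For fixed $x\ne x^*$, the ratio $Y(x)/\|x-x^*\|^2$ lies between $\mu^2$ and $L^2$ times a $\chi^2_{nk}$ variable. So the net point nearest to $x^*$ has $Y\le2L^2\eta^2nk$ with probability tending to one.

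Recall that $\Pr(\chi^2_N\le tN)\le(et)^{N/2}$. The probability that some net point farther than $\varepsilon$ from $x^*$ has such a small value of $Y$ is therefore at most

$$(3/\eta)^d\big(\sqrt{2e}\,\kappa\eta/\varepsilon\big)^{n\tau d}.$$

Since $n\tau>1$, this tends to zero for a small enough constant $\eta$. $\square$

### D.5 Proofs of Corollaries 3 and 4

Both use Theorem 5(b) and $\rho_{\mathcal S}-1>(\kappa-2)/4$. For Corollary 3, we have $\varphi(0.99)>1.25\cdot10^{-5}$, so $\varphi(0.99)(\rho_{\mathcal S}-1)>n$.

For Corollary 4, give each worker one mask of rank $Kd/n$ whose range contains the ranges of its $K$ masks. This can only help the method. Since $\varphi$ is decreasing and $\varphi(1/4)=1/6$,

$$n\cdot\frac Kn\le\frac{\kappa-2}{24}<\varphi(K/n)\,(\rho_{\mathcal S}-1).\qquad\square$$
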